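\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\GG}{\mathbb G}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cQ}{\mathcal Q}

\title{An oracle inequality for the Gaussian approximation\\ of generalized partially linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a generalized partially linear model with $n$ observations, $p$ linear covariates and a functional part $f$ on $[0,1]^d$. The design is regular and the natural parameter lies in a fixed compact interval. We ask how well the data can be turned into those of a Gaussian regression when the regularity of $f$ is unknown. We construct one randomized transformation in each direction and prove an oracle inequality: for every $f$ with a given uniform bound, the squared total variation error is at most $\Phi_n(f)+(p+1)^2/n$, up to logarithmic factors. Again up to such factors, $\Phi_n(f)$ is the ideal risk of wavelet thresholding in a discrete Sobolev norm of order $d/2$. If the family is not Gaussian, no transformation improves on $\min\{1,\Phi_n(f)\}$ by more than a logarithm over the functions that are nowhere rougher than $f$. For fixed $p$ this gives the Le Cam distance on Besov balls $\mathcal B^s_{\pi,\infty}$ up to logarithms. The rate has an elbow, and on an equispaced design asymptotic equivalence holds if and only if $s>d/\min(\pi,2)$. For fixed $p$, a second transformation is controlled in relative entropy even where equivalence fails. On H\"older balls of any positive smoothness, it reproduces the Gaussian risk of every $1$-Lipschitz estimator with an error negligible against the minimax rate.
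\end{abstract}

\section{Introduction}

We observe independent responses $Y_1,\dots,Y_n$ from a one-parameter exponential family. With respect to a fixed measure, $Y_i$ has the density
\begin{equation}\label{family}
y\mapsto\exp\{y\eta_i-b(\eta_i)\}.
\end{equation}
A known dispersion parameter can be absorbed by rescaling. The natural parameter is
\begin{equation}\label{gplm}
\eta_i=X_i^T\beta+f(t_i),\qquad X_i\in\R^p,\quad t_i\in[0,1)^d,
\end{equation}
where the vector $\beta$ and the function $f$ are unknown. This is the generalized partially linear model (GPLM). The case $p=0$ is the generalized functional model.

Mammen and van de Geer (1997) estimate both components with a smoothness penalty. Gannaz (2013) uses an $\ell^1$ penalty on wavelet coefficients, in order to bring to the GPLM the spatial adaptivity known in Gaussian regression since Donoho and Johnstone (1994). On this route every Gaussian result has to be proved again. Another route is to transform the data and then apply a Gaussian method, as in Fryzlewicz and Nason (2004) or Brown, Cai and Zhou (2010). Gannaz remarks that the binning in the latter paper needs many observations, and that penalized likelihood has the further advantage of allowing a linear part.

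This comparison raises a question. Is there a transformation with the merits of the wavelet estimator? It should need no tuning to $f$, adapt to local irregularities and allow covariates. Its output should be indistinguishable from the variance-stabilized Gaussian regression
\begin{equation}\label{gauss}
Z_i=\Gamma(\eta_i)+\varepsilon_i,\qquad \Gamma'=\sqrt{b''},\qquad \varepsilon_i\ \text{independent standard normal}.
\end{equation}

Results of this strength belong to the theory of asymptotic equivalence, started by Brown and Low (1996) and Nussbaum (1996). Grama and Nussbaum (1998) prove the equivalence of (\ref{family}) and (\ref{gauss}) for $p=0$, $d=1$ and a H\"older ball of given smoothness $s>1/2$. Brown and Zhang (1998) show that equivalences of this kind fail at $s=1/2$. The work closest to ours is Brown, Carter, Low and Zhang (2004). For Poisson processes on $[0,1]$ they give an explicit map based on the Haar system. Its error depends on a chosen resolution level, and on the $\mathcal B^{1/2}_{2,2}$ and $\mathcal B^{1/2}_{4,4}$ norms of the expansion beyond that level. Ray and Schmidt-Hieber (2018) find the exact order of the distance in that model for $1/2<s\le1$, and point out that $s>1$ and $d>1$ call for other techniques. Multivariate results for regression with Gaussian errors are in Rei\ss{} (2008) and Jirak, Meister and Rohde (2026).

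We answer the question by an oracle inequality, which refers to no function class. All our results assume a regular design and natural parameters in a fixed compact interval.
\begin{itemize}
\item A single transformation has, at each uniformly bounded $f$, a squared total variation error of order at most $(\log n)^5\{\Phi_n(f)+(p+1)^2/n\}$. The same holds in the opposite direction (Theorem~\ref{th1}). Up to logarithms,
\[
\Phi_n(f)\approx\sum_{j,k}2^{jd}\min\{d_{j,k}^2,\,1/n\},
\]
where the $d_{j,k}$ are the coefficients of $f$ in a piecewise polynomial wavelet basis.
\item For a non-Gaussian family, the term $\Phi_n(f)$ is unavoidable up to logarithms, even if the roughness of $f$ is known at every place and scale (Theorem~\ref{th2}). For fixed $p$ we deduce the Le Cam distance on Besov balls with $1\le\pi\le\infty$, up to logarithms.
\item For fixed $p$, a second transformation has a relative entropy error that stays useful when equivalence fails (Theorem~\ref{th3}). It carries over the Gaussian risk of soft thresholding and of convex penalized least squares at every positive H\"older smoothness.
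\end{itemize}

The proofs use no Hungarian construction. We embed the responses in Brownian martingales and rotate the driving noise, an idea taken from the high-dimensional central limit theorem of Eldan, Mikulincer and Zhai (2020). The new ingredient is a rotation that is accurate at all scales at once and for each parameter value (Lemma~\ref{rot}). It rests on a splitting of a product modelled on the paraproduct of Bony (1981). Girsanov's formula then controls the error under alternatives far from the reference parameter. Sample splitting follows Nussbaum (1996), and the pilot estimator uses multiscale constraints as in Nemirovski (1985). The lower bound compares Bayes risks over many blocks, as do Brown and Zhang (1998) and Ray and Schmidt-Hieber (2018).

Section 2 gives the assumptions and the results. Section 3 describes the transformations. The proofs are in the Appendix.

\section{Assumptions and approximation results}

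\subsection{Gaussian approximation}

The family (\ref{family}) is nondegenerate, so $b''>0$. Fix a compact interval $I$ of positive length in the interior of its natural parameter space, and $C_\infty$ with $I\subset[-C_\infty,C_\infty]$. The design $(X_i,t_i)_{i\le n}$ is deterministic, or is conditioned upon. We write $X$ for the matrix with rows $X_i^T$. The parameter set is
\[
\Theta=\{(\beta,f):\ \|f\|_\infty\le C_\infty,\ \eta_i\in I\text{ for all }i\}.
\]

Let $\PP_\eta$ and $\GG_\eta$ be the laws of $(Y_i)$ and $(Z_i)$. A \emph{pair of transformations} consists of a Markov kernel $T$ from the space of $Y$ to that of $Z$, and a kernel $T'$ in the other direction. Its errors at $\eta$ are
\begin{align*}
\TV_\eta(T,T')&=\max\{\|T\PP_\eta-\GG_\eta\|_{\TV},\ \|\PP_\eta-T'\GG_\eta\|_{\TV}\},\\
\KL_\eta(T,T')&=\max\{\KL(T\PP_\eta\,\|\,\GG_\eta),\ \KL(\PP_\eta\,\|\,T'\GG_\eta)\},
\end{align*}
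where $\KL$ is the relative entropy. The Le Cam distance over a class $\cF$ is
\[
\Delta_n(\cF)=\inf_{T,T'}\ \sup\{\TV_\eta(T,T'):(\beta,f)\in\Theta,\ f\in\cF\}.
\]
The two models are asymptotically equivalent over $\cF$ if $\Delta_n(\cF)\to0$.

\subsection{Multiresolution analysis and roughness}

Fix an integer $N\ge1$, which plays the role of the number of vanishing moments of a wavelet. In what follows, a polynomial has total degree less than $N$. A dyadic cube $Q\subset[0,1)^d$ of level $j$ has volume $|Q|=2^{-jd}$. We identify it with the index set $\{i:t_i\in Q\}$. Let $V_j\subset\R^n$ consist of the vectors $(g(t_i))$ with $g$ polynomial on each cube of level $j$. The Euclidean and $\ell^4$ norms of a vector restricted to an index set $A$ are written $\|\cdot\|_A$ and $\|\cdot\|_{4,A}$. They are not normalized.

Put $L=\log n$. For $L^2\le m\le n$, let $J_m$ be the largest $j$ such that $m2^{-jd}\ge L^2$. Let $\cD_m$ be the set of cubes of level at most $J_m$. The roughness of $f$ on $Q$ is
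\[
e_Q(f)=\min_{q\text{ polynomial}}\ \max_{i\in Q}|f(t_i)-q(t_i)|.
\]
Our bounds are expressed through
\begin{equation}\label{Phi}
\Phi_m(f)=\sum_{Q\in\cD_m}\min\Big\{e_Q(f)^2,\frac1{m|Q|}\Big\},\qquad \Psi_n(f)=\sum_{Q\in\cD_n}e_Q(f)^2 .
\end{equation}

\subsection{Assumptions and optimal approximation}

An index set $A$ is \emph{$m$-regular}, with constant $K\ge1$, if the following conditions hold.
\begin{description}
\item[(A1)] For every $Q\in\cD_m$ and every polynomial $q$,
\[
\#(A\cap Q)\le Km|Q|,\qquad \sum_{i\in A\cap Q}q(t_i)^2\ge K^{-1}m|Q|\sup_Qq^2 .
\]
\item[(A2)] $\|X\delta-v\|_A^2\ge K^{-1}m\|\delta\|^2$ for all $\delta\in\R^p$ and $v\in V_{J_m}$.
\item[(A3)] $\|X_i\|^2\le Kp$ for $i\in A$, and $\|X\delta\|_{4,A}^4\le Km\|\delta\|^4$ for all $\delta\in\R^p$.
\end{description}
The design is \emph{regular} if $\{1,\dots,n\}$ is $n$-regular, with $K$ independent of $n$.

For large $n$, (A1) holds on the equispaced grid. By the matrix Chernoff inequality, it also holds with probability tending to one for an i.i.d.\ design whose density is bounded above and away from zero. Condition (A2) makes $\beta$ identifiable.

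For example, let $p$ be fixed and let the $X_i$ be bounded and independent given $(t_i)$, with $n^{-1}\sum_i\Var(X_i\mid t_i)$ uniformly positive definite. Then (A3) is immediate. Since $\dim V_{J_n}=o(n)$, Chebyshev's inequality gives (A2) with probability tending to one. The function $\E(X\mid t)$, which Gannaz (2013) takes to be a polynomial, needs no smoothness here.

Constants $c,C,n_0$, and those implied by $\lesssim$, depend only on the family, $I$, $C_\infty$, $d$, $N$ and $K$. They may also depend on $p$ when $p$ is said to be fixed, and on the parameters of a Besov ball when one is present.

To read $\Phi_n$ in terms of wavelets, let $\Pi_j$ be the orthogonal projection on $V_j$ for $j\le J_n$, and let $\Pi_{J_n+1}=\Id$. For $Q$ of level $j$, put $d_Q=n^{-1/2}\|(\Pi_{j+1}-\Pi_j)f\|_Q$. This is the norm of the coefficients attached to $Q$ in the discrete version of the wavelet basis of Alpert (1993). For a regular design, we check in Appendix A that
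\begin{equation}\label{ideal}
\mathcal R(f)\lesssim\Phi_n(f)\lesssim L^3\,\mathcal R(f),\qquad \mathcal R(f)=\sum_{Q\in\cD_n}|Q|^{-1}\min\{d_Q^2,1/n\}.
\end{equation}
The sum $\mathcal R(f)$ is the ideal risk of Donoho and Johnstone (1994), with the weights $2^{jd}$ of the squared Sobolev norm of order $d/2$.

\subsubsection{Approximation in total variation}

\begin{theorem}\label{th1}
Suppose the design is regular and $n\ge n_0$. There is a pair of transformations $(T,T')$, depending only on the family, $I$, $C_\infty$, $N$ and the design, such that for every $(\beta,f)\in\Theta$,
\[
\TV_\eta(T,T')^2\le C(\log n)^5\Big\{\Phi_n(f)+\frac{(p+1)^2}{n}\Big\}.
\]
\end{theorem}

Any estimator, test or confidence set designed for (\ref{gauss}) can thus be applied to the transformed data. For a loss with values in $[0,1]$, its risk at $(\beta,f)$ changes by at most the square root of this bound.

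The next result shows that $\Phi_n$ is the right quantity. The functions that are nowhere rougher than $f$ form the class
\[
\mathcal N(f)=\{g:[0,1)^d\to I\ :\ e_Q(g)\le e_Q(f)\text{ for all }Q\in\cD_n\}.
\]
A subscript $g$ stands for $\eta_i=g(t_i)$, that is, for the parameter $(0,g)$.

\begin{theorem}\label{th2}
Suppose the design is regular, the family is not Gaussian and $n\ge n_0$. For every bounded $f$ and every pair $(T,T')$, possibly depending on $f$,
\[
\sup_{g\in\mathcal N(f)}\TV_g(T,T')^2\ge c\min\Big\{1,\frac{\Phi_n(f)}{\log n}\Big\},\qquad
\sup_{g\in\mathcal N(f)}\KL_g(T,T')\ge c\,\frac{\Phi_n(f)}{\log n}.
\]
Both bounds hold for each direction separately.
\end{theorem}

Call a class $\cF$ of functions bounded by $C_\infty$ \emph{solid} if $f\in\cF$ implies $\mathcal N(f)\subset\cF$. An upper bound on any nondecreasing function of the numbers $e_Q(f)$ defines a solid class. This covers sparsity constraints and regularities that vary with the location. The class may depend on $n$ and need not be convex. The two theorems give the following at once.

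\begin{corollary}\label{cor1}
Under the assumptions of Theorem~\ref{th2}, every nonempty solid class satisfies, with $\Phi^*=\sup_{f\in\cF}\Phi_n(f)$,
\[
c\min\{1,\Phi^*/\log n\}\le\Delta_n(\cF)^2\le C(\log n)^5\{\Phi^*+(p+1)^2/n\}.
\]
\end{corollary}

We now turn to Besov balls. For $0<s<N$, $1\le\pi\le\infty$ and $R>0$, let $\mathcal B^s_{\pi,\infty}(R)$ be the set of continuous functions on $[0,1]^d$ whose $N$th modulus of smoothness in $L^\pi$ at step $u$ is at most $Ru^s$ for all $u>0$. Put $s'=s-d/\pi$.

\begin{corollary}\label{cor2}
Suppose the design is regular, the family is not Gaussian and $p$ is fixed. Let $\cF=\mathcal B^s_{\pi,\infty}(R)$.
\begin{itemize}
\item[(i)] If $s>d/\min(\pi,2)$, then for $n\ge n_0$,
\[
c\,n^{-\gamma}\le\Delta_n(\cF)^2\le C(\log n)^6n^{-\gamma},\qquad
\gamma=\min\Big\{\frac{2s-d}{2s+d},\ \frac{2s'}{2s'+d}\Big\}.
\]
The pair of Theorem~\ref{th1} attains the upper bound for all $(s,\pi,R)$ simultaneously.
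\item[(ii)] If $s\le d/2$ or $s<d/\pi$, then $\liminf\Delta_n(\cF)>0$. If the $t_i$ form the equispaced grid, this also holds for $s=d/\pi$.
\end{itemize}
\end{corollary}

On the grid, equivalence therefore holds if and only if $s>d/\min(\pi,2)$. The rate has an elbow at $\pi(2s+d)=4d$. Above it the distance comes from oscillations spread over the whole cube, and below it from a single spike. Up to logarithms, $n^{-\gamma}$ is $n$ times the fourth power of the usual minimax rate in $L^4$; see Donoho, Johnstone, Kerkyacharian and Picard (1995) for $d=1$.

As an illustration, take $d=1$ and $0<\alpha<1$. The cusps $|t-t_0|^\alpha$ lie in a fixed ball of $\mathcal B^{1+\alpha}_{1,\infty}$. Equivalence thus allows cusps at unknown places, however small their H\"older exponent.

\subsubsection{Approximation beyond asymptotic equivalence}

Once the Le Cam distance is of order one, total variation gives little information. Relative entropy still measures how far the transformed sample is from a Gaussian one.

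\begin{theorem}\label{th3}
Suppose the design is regular, $p$ is fixed and $n\ge n_0$. There is a pair $(\widetilde T,\widetilde T')$, depending only on the family, $I$, $C_\infty$, $N$ and the design, such that for every $(\beta,f)\in\Theta$,
\[
\KL_\eta(\widetilde T,\widetilde T')\le C(\log n)^6\{1+\Psi_n(f)\}.
\]
\end{theorem}

Let $\widetilde Z$ be the output of $\widetilde T$. For a map $S:\R^n\to\R^n$ and a random vector $U$, write $\mathrm{r}(S,U)=\{n^{-1}\E\|S(U)-\Gamma(\eta)\|^2\}^{1/2}$.

\begin{corollary}\label{cor3}
Under the assumptions of Theorem~\ref{th3}, let $\cF=\mathcal B^s_{\infty,\infty}(R)$ with $0<s<N$.
\begin{itemize}
\item[(i)] For $(\beta,f)\in\Theta$ with $f\in\cF$, we have $\KL_\eta(\widetilde T,\widetilde T')\le C(\log n)^7n^{(1-2s/d)_+}$. If $s<d/2$ and the family is not Gaussian, every pair has $\KL_\eta\ge c(n/\log^2n)^{1-2s/d}$ at some such parameter.
\item[(ii)] For the same parameters and every $1$-Lipschitz map $S$,
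\[
|\mathrm r(S,\widetilde Z)-\mathrm r(S,Z)|\le C(\log n)^{7/2}\,n^{-\min(s/d,\,1/2)}=o\big(n^{-s/(2s+d)}\big).
\]
\end{itemize}
\end{corollary}

Soft thresholding with fixed thresholds in an orthonormal basis is $1$-Lipschitz. So is least squares with any fixed convex penalty. Gaussian risk statements for these estimators at the minimax scale thus carry over with their exact constants, although for $s\le d/2$ a non-Gaussian model is not equivalent to (\ref{gauss}).

\section{Construction of the transformations}

A pilot estimate is computed on one part of the sample. Another part is transformed around this estimate. The parts are then assembled.

\subsection{The pilot estimator}

Let $A$ be $m$-regular. The available data are $U_i=\mu(\eta_i)+\text{noise}$ for $i\in A$, where $(U,\mu)$ is either $(Y,b')$ or $(Z,\Gamma)$. Fix a finite set $\Theta_0\subset\Theta$ that approximates every element of $\Theta$ to within $1/n$, in all the coordinates $f(t_i)$ and $\eta_i$. Let $\lambda=C_1L$, with $C_1$ a large constant.

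An element of $\Theta_0$ with natural parameter $\eta'$ is \emph{feasible} if its residual $(U_i-\mu(\eta'_i))_{i\in A}$ satisfies two conditions:
\begin{itemize}
\item for each $Q\in\cD_m$, its projection on the polynomials restricted to $A\cap Q$ has norm at most $\lambda$;
\item its projection on the columns of $X$ restricted to $A$ has norm at most $\lambda\sqrt p$.
\end{itemize}
The pilot $(\hat\beta,\hat f)$ is a feasible element that minimizes $\Phi_m$. If none is feasible, it is a fixed element of $\Theta_0$. Its natural parameter is denoted by $\hat\eta$.

\subsection{The local transformation}

The construction relies on an elementary fact.

\begin{lemma}\label{rot}
Let $D$ and $\Lambda$ be diagonal $k\times k$ matrices, with $\Lambda$ positive definite. Let $H$ be any matrix with $H+H^T=D^2-\Lambda$. There is a $2k\times k$ matrix $F$, a Borel function of $(D,\Lambda,H)$, such that
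\[
F^TF=\Lambda\qquad\text{and}\qquad\|Fh-(Dh,0)\|\le2\|\Lambda^{-1/2}Hh\|\quad\text{for all }h\in\R^k.
\]
\end{lemma}

\begin{proof}
Let $U=\Lambda^{-1/2}H$. Then $(\Lambda^{1/2}+U)^T(\Lambda^{1/2}+U)=D^2+U^TU$. Hence there is an orthogonal map $O$ of $\R^{2k}$ with $O(\Lambda^{1/2}h+Uh,0)=(Dh,Uh)$ for all $h$. The admissible $O$ form a compact set with closed graph in $(D,\Lambda,H)$, so a Borel choice exists. Put $Fh=O(\Lambda^{1/2}h,0)$. Then $F^TF=\Lambda$ and $Fh-(Dh,0)=(0,Uh)-O(Uh,0)$.
\end{proof}

Let $B$ be $m$-regular, let $J=J_m$, and fix a centre $\eta^0\in I^B$. In this subsection all vectors are indexed by $B$. Put $v_i=b''(\eta^0_i)$ and $V=\diag(v_i)$. We build $Y$ and $Z$ on one probability space, with probability $\mathsf P$.

\medskip\noindent\textbf{Step 1: embedding.}
Let $\nu_i$ be the law of $Y_i-b'(\eta_i^0)$ under $\eta_i^0$. As in Skorokhod's embedding, we write $\nu_i$ as a mixture of centred two-point laws. Draw independent pairs $(x_i^-,x_i^+)$, equal to $(0,0)$ with probability $\nu_i\{0\}$, and distributed on $\{x^-<0<x^+\}$ according to
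\begin{equation}\label{pair}
(x^+-x^-)\,\nu_i(dx^-)\,\nu_i(dx^+)\Big/\int_0^\infty x\,\nu_i(dx).
\end{equation}
Let $W$ be an independent Brownian motion in $\R^B\times\R^B$. With its first $\#B$ coordinates, run the Wright--Fisher diffusions
\[
dM_{i,\tau}=D_{i,\tau}\,dW_{i,\tau},\qquad M_{i,0}=0,\qquad D_{i,\tau}^2=(M_{i,\tau}-x_i^-)(x_i^+-M_{i,\tau}).
\]
It\^o's formula gives
\begin{equation}\label{decay}
\E(D_{i,\tau}^2\mid x_i^\pm)=|x_i^-|x_i^+e^{-\tau},\qquad \E D_{i,\tau}^2=v_ie^{-\tau}.
\end{equation}
So $M_{i,\infty}\in\{x_i^-,x_i^+\}$, with conditional mean zero. By (\ref{pair}) its law is $\nu_i$. Thus $Y=b'(\eta^0)+M_\infty$ has law $\PP_{\eta^0}$.

\medskip\noindent\textbf{Step 2: rotation.}
For $0\le j\le J$, let $P_j$ be the orthogonal projection on the restriction to $B$ of $V_j+\mathrm{span}(X)$. Put $P_{-1}=0$ and $P_{J+1}=\Id$. For $\zeta\in\R^B$, define
\begin{equation}\label{para}
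H(\zeta)=\sum_{j=0}^{J+1}(P_j-P_{j-1})\,\diag(\zeta)\,\Big(\Id-\frac{P_{j-1}+P_j}2\Big).
\end{equation}
This is the block upper triangular part of $\diag(\zeta)$, with the diagonal blocks halved. Therefore $H(\zeta)+H(\zeta)^T=\diag(\zeta)$.

Let $\zeta_{i,\tau}=D_{i,\tau}^2-v_ie^{-\tau}$. For $\tau\le L$, let $F_\tau$ be given by Lemma~\ref{rot} with $D_\tau=\diag(D_{i,\tau})$, $\Lambda_\tau=e^{-\tau}V$ and $H(\zeta_\tau)$. For $\tau>L$, let $F_\tau h=(\Lambda_\tau^{1/2}h,0)$. Define
\[
\xi=\int_0^\infty F_\tau^T\,dW_\tau,\qquad Z=\Gamma(\eta^0)+V^{-1/2}\xi .
\]
The martingale defining $\xi$ has a deterministic bracket, with total value $V$. Hence $Z$ has exactly the law $\GG_{\eta^0}$.

\medskip\noindent\textbf{Step 3: the kernels.}
Let $T_{\eta^0}$ be the conditional law of $Z$ given $Y$ under $\mathsf P$. Let $T'_{\eta^0}$ be that of $Y$ given $Z$.

\begin{proposition}\label{local}
Let $B$ be $m$-regular and $\eta^0,\eta\in I^B$. Put $\rho_j=(2^{jd}+p)/m$ for $j\le J$ and $\rho_{J+1}=1$. Then, with $h=\eta-\eta^0$,
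\[
\KL_\eta(T_{\eta^0},T'_{\eta^0})\lesssim L\|h\|_{4,B}^4+L\sum_{j=0}^{J+1}\rho_j\|h-P_{j-1}h\|_B^2 .
\]
\end{proposition}

\begin{proposition}\label{pilot}
Let $A$ and $B$ be disjoint and $m$-regular. Let $\hat\eta$ be computed on $A$, in either model, and let the local transformation act on $B$. For every $(\beta,f)\in\Theta$,
\[
\E\,\KL_\eta(T_{\hat\eta},T'_{\hat\eta})\lesssim L^5\{\Phi_m(f)+(p+1)^2/m\}.
\]
\end{proposition}

\subsection{Assembling the parts}

For Theorem~\ref{th1}, split the sample into two regular halves $A$ and $B$. The kernel $T$ replaces $Y_B$ by $Z_B$, with a pilot computed from $Y_A$. It then replaces $Y_A$ by $Z_A$, with a pilot computed from $Z_B$. The kernel $T'$ performs the reverse steps in the reverse order.

For Theorem~\ref{th3}, split the sample into regular batches $B_1,\dots,B_\ell$ of sizes about $n/2,\dots,n/2^\ell$, and a small remainder $B_0$. On $B_0\cup B_\ell$ the output is drawn with a fixed natural parameter in $I$, whatever the data. For $l=\ell-1,\dots,1$, the batch $B_l$ is transformed with a pilot computed from the responses $Y$ in $B_{l+1}$. These are the observed responses for $\widetilde T$, and the responses already generated for $\widetilde T'$.

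\section*{Conclusion}

For a regular design and a compact range of the natural parameter, one transformation turns a GPLM into a Gaussian regression with an error that adapts to the local regularity of $f$. For non-Gaussian families, its dependence on $f$ is optimal up to logarithms. It is governed by the ideal wavelet risk in the Sobolev norm of order $d/2$. For fixed $p$, the entropy bound extends the reduction to rough functions, for which equivalence is false.

Several points remain open. The powers of $\log n$ have not been optimized, and we have not proved that the term $(p+1)^2/n$ is necessary under (A1)--(A3). We do not know whether $\Psi_n$ can be replaced by $\Phi_n$ in Theorem~\ref{th3}. The pilot is defined by a finite search, and we make no claim about computing time. It would be useful to know whether the $\ell^1$-penalized likelihood estimator can replace it, and to treat an unknown dispersion parameter.

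\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Alpert, B.K. (1993). A class of bases in $L^2$ for the sparse representation of integral operators. \emph{SIAM J. Math. Anal.} 24, 246--262.
\item Bony, J.-M. (1981). Calcul symbolique et propagation des singularit\'es pour les \'equations aux d\'eriv\'ees partielles non lin\'eaires. \emph{Ann. Sci. \'Ecole Norm. Sup.} 14, 209--246.
\item Brown, L.D., Cai, T.T., Zhou, H.H. (2010). Nonparametric regression in exponential families. \emph{Ann. Statist.} 38, 2005--2046.
\item Brown, L.D., Carter, A.V., Low, M.G., Zhang, C.-H. (2004). Equivalence theory for density estimation, Poisson processes and Gaussian white noise with drift. \emph{Ann. Statist.} 32, 2074--2097.
\item Brown, L.D., Low, M.G. (1996). Asymptotic equivalence of nonparametric regression and white noise. \emph{Ann. Statist.} 24, 2384--2398.
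\item Brown, L.D., Zhang, C.-H. (1998). Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. \emph{Ann. Statist.} 26, 279--287.
\item DeVore, R.A., Popov, V.A. (1988). Interpolation of Besov spaces. \emph{Trans. Amer. Math. Soc.} 305, 397--414.
\item Donoho, D.L., Johnstone, I.M. (1994). Ideal spatial adaptation by wavelet shrinkage. \emph{Biometrika} 81, 425--455.
\item Donoho, D.L., Johnstone, I.M., Kerkyacharian, G., Picard, D. (1995). Wavelet shrinkage: asymptopia? \emph{J. Roy. Statist. Soc. B} 57, 301--369.
\item Eldan, R., Mikulincer, D., Zhai, A. (2020). The CLT in high dimensions: quantitative bounds via martingale embedding. \emph{Ann. Probab.} 48, 2494--2524.
\item Fryzlewicz, P., Nason, G.P. (2004). A Haar--Fisz algorithm for Poisson intensity estimation. \emph{J. Comput. Graph. Statist.} 13, 621--638.
\item Gannaz, I. (2013). Wavelet penalized likelihood estimation in generalized functional models. \emph{TEST} 22, 122--158. arXiv:1103.3512.
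\item Grama, I., Nussbaum, M. (1998). Asymptotic equivalence for nonparametric generalized linear models. \emph{Probab. Theory Related Fields} 111, 167--214.
\item Jirak, M., Meister, A., Rohde, A. (2026). Asymptotic equivalence for nonparametric additive regression. arXiv:2602.10274.
\item Mammen, E., van de Geer, S. (1997). Penalized quasi-likelihood estimation in partial linear models. \emph{Ann. Statist.} 25, 1014--1035.
\item Nemirovski, A.S. (1985). Nonparametric estimation of smooth regression functions. \emph{Soviet J. Comput. Systems Sci.} 23, 1--11.
\item Nussbaum, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. \emph{Ann. Statist.} 24, 2399--2430.
\item Ray, K., Schmidt-Hieber, J. (2018). The Le Cam distance between density estimation, Poisson processes and Gaussian white noise. \emph{Math. Stat. Learn.} 1, 101--170.
\item Rei\ss, M. (2008). Asymptotic equivalence for nonparametric regression with multivariate and random design. \emph{Ann. Statist.} 36, 1957--1982.
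\item Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.} 6, 587--600.
\item Tropp, J.A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 389--434.
\end{list}}

\appendix
\section*{Appendix}

Section A collects the consequences of the design assumptions. Section B studies the local transformation. Section C studies the pilot and completes the upper bounds. Section D proves the lower bounds, and Section E treats Besov balls. Throughout, $n$ is large.

\section{Regular index sets}

\begin{lemma}\label{lev}
Let $B$ be $m$-regular and $0\le j\le J_m$. The projection $P_j$ satisfies $(P_j)_{ii}\lesssim(2^{jd}+p)/m$ and $\|P_jx\|_{4,B}\lesssim\|x\|_{4,B}$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the projection on $V_j$ restricted to $B$. On a cube $Q$ of level $j$, (A1) gives
\[
\max_{i\in B\cap Q}(\Pi x)_i^2\le K\|x\|_{B\cap Q}^2/(m|Q|).
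\]
Hence $\Pi_{ii}\le K2^{jd}/m$. Since $\#(B\cap Q)\le Km|Q|$, the map $\Pi$ is also bounded on $\ell^4$ and on $\ell^\infty$.

The difference $P_j-\Pi$ projects on the vectors $y=(\Id-\Pi)X\delta$. For these, (A2) gives $m\|\delta\|^2\le K\|y\|^2$. By (A3),
\[
\|y\|_\infty^2\lesssim p\|y\|^2/m,\qquad \|y\|_4^4\lesssim\|y\|^4/m .
\]
The first inequality bounds the diagonal of $P_j-\Pi$. For $y=(P_j-\Pi)x$, the second gives $\|y\|_4^4\lesssim\|x\|^4/m\lesssim\|x\|_4^4$.
\end{proof}

\begin{lemma}\label{split}
Suppose the design is regular and $(p+1)L^2\le m\le n$. Put each index in $A$ independently with probability $m/n$. With probability at least $1-1/n$, the set $A$ satisfies (A1) and (A2) at size $m$, with constant $2K$.
\end{lemma}

\begin{proof}
Let $u_i$ be the rows of a matrix whose columns are an orthonormal basis of $V_{J_m}+\mathrm{span}(X)$. Lemma~\ref{lev}, applied to the whole design, gives $\|u_i\|^2\lesssim m/(nL^2)$.

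We use the matrix Chernoff inequality (Tropp 2012, Theorem 1.1). A sum of independent positive semidefinite $k\times k$ matrices of norm at most $\rho$, whose expectation is $a\,\Id$, has an eigenvalue below $a/2$ with probability at most $ke^{-a/(8\rho)}$. Apply it to $\sum_{i\in A}u_iu_i^T$, with $a=m/n$. Outside an event of probability $ne^{-cL^2}$,
\[
\|y\|_A^2\ge\frac m{2n}\|y\|^2\quad\text{for all }y\in V_{J_m}+\mathrm{span}(X).
\]
This gives the lower bounds in (A1) and (A2). By the scalar Chernoff inequality, each bound $\#(A\cap Q)\le2Km|Q|$ fails with probability at most $e^{-L^2/3}$.
\end{proof}

\noindent\emph{Proof of (\ref{ideal}).} We have $nd_Q^2\le\#Q\,e_Q^2\le Kn|Q|e_Q^2$, which gives the first inequality. Conversely, on a cube $Q$ of level $j$, write $f-\Pi_jf=\sum_{l=j}^{J_n}(\Pi_{l+1}-\Pi_l)f$. On a subcube $Q'$ of level $l$, the $l$th term is bounded by $Cd_{Q'}|Q'|^{-1/2}$ if $l<J_n$, by (A1). If $l=J_n$, it is bounded by $\sqrt n\,d_{Q'}\lesssim Ld_{Q'}|Q'|^{-1/2}$. The Cauchy--Schwarz inequality gives $e_Q^2\lesssim L^2\sum_{Q'\subset Q}d_{Q'}^2/|Q'|$. Hence
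\[
\min\Big\{e_Q^2,\frac1{n|Q|}\Big\}\lesssim L^2\sum_{Q'\subset Q}|Q'|^{-1}\min\{d_{Q'}^2,1/n\}.
\]
Each $Q'$ lies in $O(L)$ cubes $Q$, and the result follows. \qed

\section{The local transformation: proof of Proposition~\ref{local}}

\subsection{Two changes of measure}

Put
\[
\psi_i=b(\eta_i)-b(\eta_i^0)-h_ib'(\eta_i^0),\qquad g_i=\{\Gamma(\eta_i)-\Gamma(\eta_i^0)\}/\sqrt{v_i}.
\]
Then $0\le\psi_i\lesssim h_i^2$ and $|g_i-h_i|\lesssim h_i^2$. Define
\[
\frac{d\mathsf P_h}{d\mathsf P}=\prod_ie^{h_iM_{i,\infty}-\psi_i},\qquad
\frac{d\mathsf G_h}{d\mathsf P}=\exp\Big(g^T\xi-\frac12g^TVg\Big).
\]
The first density is a function of $Y$. So under $\mathsf P_h$, the vector $Y$ has law $\PP_\eta$ and $Z$ has law $T_{\eta^0}\PP_\eta$. The second is a function of $Z$. So under $\mathsf G_h$, the vector $Z$ has law $\GG_\eta$ and $Y$ has law $T'_{\eta^0}\GG_\eta$. By the data processing inequality, it suffices to bound $\KL(\mathsf P_h\|\mathsf G_h)$. We write $\E_h$ for the expectation under $\mathsf P_h$. The triples $(x_i^-,x_i^+,M_i)$ remain independent under $\mathsf P_h$.

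Let $\ell_i$ be the affine function that equals $e^{h_ix-\psi_i}$ at $x=x_i^\pm$. It is constant if the pair is $(0,0)$. In the filtration generated by the pairs and by $W$, the density process of $\mathsf P_h$ is $\prod_i\ell_i(M_{i,\tau})$. Thus $W$ has the drift $(a_\tau,0)$ under $\mathsf P_h$, where
\[
a_{i,\tau}=D_{i,\tau}\,\ell_i'/\ell_i(M_{i,\tau}).
\]
Under $\mathsf G_h$ its drift is $F_\tau g$, and the law of the pairs is unchanged. Girsanov's formula gives
\begin{equation}\label{girs}
\KL(\mathsf P_h\|\mathsf G_h)=\sum_i\E_h\log\ell_i(0)+\frac12\,\E_h\int_0^\infty\|(a_\tau,0)-F_\tau g\|^2d\tau .
\end{equation}
The stochastic integral in the log-likelihood ratio is centred, because the last term is finite by the bounds below. We use the decomposition
\[
(a_\tau,0)-F_\tau g=(a_\tau-D_\tau h,0)+\{(D_\tau h,0)-F_\tau h\}+F_\tau(h-g).
\]
The third term has $\int_0^\infty\|F_\tau(h-g)\|^2d\tau=(h-g)^TV(h-g)\lesssim\|h\|_4^4$.

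\subsection{Estimates for one coordinate}

We drop the index $i$. Put $R=x^+-x^-$ and $\Xi=\max(e^{hx^-},e^{hx^+})\ge1$. The interval $I$ is compact and interior to the natural parameter space, and the denominator in (\ref{pair}) is bounded below on $I$. So there is $h_0>0$ such that, for each $k$,
\[
\E(R^k\Xi)\le C_k,\qquad \E(R^ke^{3h_0R})\le C_k,
\]
uniformly in $\eta^0,\eta\in I$. We have $D_\tau^2\le R^2$ and $e^{hM_\infty-\psi}\le\Xi$. Moreover $|e^{hM_\infty-\psi}-1|\le(|h|R+\psi)\Xi$. Conditioning on the pair and using (\ref{decay}), we obtain
\begin{equation}\label{mom}
\E_hD_\tau^2+\E_hD_\tau^4\lesssim e^{-\tau},\qquad|\E_h\zeta_\tau|\lesssim|h|e^{-\tau}.
\end{equation}

We next show that
\begin{equation}\label{one}
\E_h\log\ell(0)+\E_h\int_0^\infty(a_\tau-hD_\tau)^2d\tau\lesssim h^4 .
\end{equation}
Suppose first that $|h|\le h_0$. By the mean value theorem, $\ell'/\ell(M_\tau)=he^{hy}$ for some $|y|\le R$. Hence $|a_\tau-hD_\tau|\le h^2Re^{|h|R}D_\tau$, and (\ref{decay}) bounds the integral term. Since $M_\infty$ is centred given the pair, $|\ell(0)-1|\le\psi+h^2R^2e^{|h|R}$. As $\E\ell(0)=1$, it follows that $\E_h\log\ell(0)\le\E(\ell(0)-1)^2\lesssim h^4$.

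Suppose now that $|h|>h_0$. Girsanov's formula, applied given the pair, shows that
\[
\E_h\log\ell(0)+\frac12\E_h\int_0^\infty a_\tau^2\,d\tau
\]
is the relative entropy between the laws (\ref{family}) at $\eta$ and $\eta^0$. This is bounded, and both terms are nonnegative. By (\ref{mom}), the left side of (\ref{one}) is then at most a constant, hence $\lesssim h^4$.

\subsection{Control of the rotation}

For $\tau>L$, (\ref{mom}) gives $\E_h\|(D_\tau h,0)-F_\tau h\|^2\lesssim e^{-\tau}\|h\|^2$. These times contribute $O(\|h\|^2/n)$, and $1/n\le\rho_0$.

For $\tau\le L$, Lemma~\ref{rot} gives
\[
\|(D_\tau h,0)-F_\tau h\|^2\lesssim e^\tau\|H(\zeta_\tau)h\|^2 .
\]
Put $\Delta_j=P_j-P_{j-1}$ and $r_j=h-(P_{j-1}+P_j)h/2$. Then $\|r_j\|\le\|h-P_{j-1}h\|$. By Lemma~\ref{lev}, $\|r_j\|_4\lesssim\|h\|_4$ and $(\Delta_j)_{ii}\lesssim\rho_j$. The ranges of the $\Delta_j$ are orthogonal, and the $\zeta_{i,\tau}$ are independent under $\mathsf P_h$. From (\ref{para}) and (\ref{mom}),
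\begin{align*}
\E_h\|H(\zeta_\tau)h\|^2&=\sum_j\Big\{\sum_i(\Delta_j)_{ii}\,r_{j,i}^2\Var_h(\zeta_{i,\tau})+\|\Delta_j\,\diag(\E_h\zeta_\tau)\,r_j\|^2\Big\}\\
&\lesssim e^{-\tau}\sum_j\rho_j\|h-P_{j-1}h\|^2+e^{-2\tau}(J+2)\|h\|_4^4 .
\end{align*}
Multiply by $e^\tau$, integrate over $[0,L]$ and use $J+2\lesssim L$. Together with (\ref{girs}) and (\ref{one}), this proves the proposition. \qed

\section{The pilot estimator and the upper bounds}

\subsection{Proof of Proposition~\ref{pilot}}

Write $J=J_m$, $m_Q=m|Q|$ and $\vartheta=\Phi_m(f)+(p+1)^2/m$.

\medskip\noindent\textbf{The good event.}
The noise variables are independent, centred and uniformly sub-exponential. So the inner product of the noise with a fixed unit vector exceeds $CL$ in absolute value with probability at most $n^{-5}$. Apply this to orthonormal bases of the spaces used in the definition of feasibility. For $C_1$ large, outside an event of probability $n^{-3}$, the true residual satisfies the constraints with $\lambda/2$.

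The bound of Proposition~\ref{local} is always $O(L^2n)$. The exceptional event thus contributes $O(1/n)$ to the expectation. We work on its complement.

The element of $\Theta_0$ that approximates $(\beta,f)$ is then feasible. Note that $\Phi_m(f_1+f_2)\le2\Phi_m(f_1)+2\Phi_m(f_2)$. Hence $\Phi_m(\hat f)\lesssim\vartheta$. Put $u=f-\hat f$, $\delta=\beta-\hat\beta$ and $h=\eta-\hat\eta=X\delta+u$. Writing $e_Q$ for $e_Q(u)$, we have
\[
\Phi_m(u)\lesssim\vartheta,\qquad e_Q\le2C_\infty .
\]
Also $\mu(\eta_i)-\mu(\hat\eta_i)=w_ih_i$, with $c\le w_i\le C$. Subtracting the two residuals gives, for all polynomials $q$ and all $Q\in\cD_m$,
\begin{equation}\label{constr}
\Big|\sum_{i\in A\cap Q}q(t_i)w_ih_i\Big|\le2\lambda\|q\|_{A\cap Q},\qquad
\Big|\sum_{i\in A}(X\delta)_iw_ih_i\Big|\le2\lambda\sqrt p\,\|X\delta\|_A .
\end{equation}

\medskip\noindent\textbf{An adaptive partition.}
Call $Q\in\cD_m$ \emph{rough} if $e_Q^2>1/m_Q$. Let $\cQ$ consist of the maximal cubes among those that are not rough or have level $J$. It is a partition of $[0,1)^d$. Every cube in $\cQ$, unless it is the unit cube, has a rough parent. Hence
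\begin{equation}\label{part}
\sum_{Q\in\cQ}\frac1{m_Q}\le\frac1m+4^d\Phi_m(u)\lesssim\vartheta,\qquad
(\#\cQ)^2\le\sum_{Q\in\cQ}m_Q\sum_{Q\in\cQ}\frac1{m_Q}\lesssim m\vartheta .
\end{equation}
At level $J$ we have $m_Q\lesssim L^2$. So $m_Qe_Q^2\lesssim L^2$ for every $Q\in\cQ$. Let $v\in V_J$ coincide on each $Q\in\cQ$ with a polynomial attaining $e_Q$. Then $\|u-v\|_{A\cap Q}\lesssim L$ for $Q\in\cQ$.

\medskip\noindent\textbf{The linear part.}
Let $y=X\delta+v=h-(u-v)$. By (A2) and (A3), $\|X\delta\|_A\lesssim\sqrt m\|\delta\|\lesssim\|y\|_A$. Hence also $\|v\|_A\lesssim\|y\|_A$. From (\ref{constr}),
\[
c\|y\|_A^2\le\sum_{i\in A}w_iy_ih_i-\sum_{i\in A}w_iy_i(u_i-v_i)\lesssim L\big(\sqrt p+\sqrt{\#\cQ}\big)\|y\|_A .
\]
Thus $m\|\delta\|^2\lesssim L^2(p+\#\cQ)$. By (A3) and (\ref{part}),
\begin{equation}\label{lin}
\|X\delta\|_{4,A}^4+\|X\delta\|_{4,B}^4\lesssim m\|\delta\|^4\lesssim L^4\vartheta .
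\end{equation}

\medskip\noindent\textbf{The nonparametric part.}
Fix $Q\in\cQ$ and take $q=v$ in (\ref{constr}). Since $v=h-X\delta-(u-v)$, the same computation gives $\|v\|_{A\cap Q}\lesssim L+\|X\delta\|_{A\cap Q}$. By (A1), this controls the polynomial on the whole cube. Therefore
\[
\max_{i\in Q}|u_i|\lesssim Lm_Q^{-1/2}+m_Q^{-1/4}\|X\delta\|_{4,A\cap Q}.
\]
Take fourth powers, multiply by $\#(B\cap Q)\lesssim m_Q$ and sum over $\cQ$. With (\ref{part}) and (\ref{lin}), we obtain
\begin{equation}\label{four}
\|u\|_{4,B}^4+\|h\|_{4,B}^4\lesssim L^4\vartheta .
\end{equation}

\medskip\noindent\textbf{Conclusion.}
For $0\le j\le J$, the range of $P_j$ contains $X\delta$ and $V_j$. Hence
\[
\|h-P_jh\|_B^2\lesssim\sum_{Q\text{ of level }j}\min\{m_Qe_Q^2,\ \|u\|_{B\cap Q}^2\}.
\]
It follows that
\[
\sum_{j=0}^{J+1}\rho_j\|h-P_{j-1}h\|_B^2\lesssim\frac{L(p+1)}m\|h\|_B^2+\sum_{Q\in\cD_m}\min\Big\{e_Q^2,\frac{\|u\|_{B\cap Q}^2}{m_Q}\Big\}+\sum_{Q\text{ of level }J}m_Qe_Q^2 .
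\]
We bound the three terms in turn.
\begin{itemize}
\item Since $\|h\|_B^2\lesssim\sqrt m\,\|h\|_{4,B}^2$, the first is $\lesssim L^3\vartheta$ by (\ref{four}).
\item In the second, the cubes that are not rough contribute at most $\Phi_m(u)$. By the Cauchy--Schwarz inequality, the rough ones contribute at most a constant times
\[
\sum_{Q\text{ rough}}m_Q^{-1/2}\|u\|_{4,B\cap Q}^2\le\Phi_m(u)^{1/2}\big\{(J+1)\|u\|_{4,B}^4\big\}^{1/2}\lesssim L^{5/2}\vartheta .
\]
\item In the third, $e_Q\lesssim1$ gives $m_Qe_Q^2\lesssim m_Q^2\min\{e_Q^2,1/m_Q\}$. The sum is $\lesssim L^4\vartheta$.
\end{itemize}
Proposition~\ref{local} and (\ref{four}) now give the bound $L^5\vartheta$. \qed

\subsection{Proof of Theorem~\ref{th1}}

We may assume $(p+1)^2\le n$, since the bound is otherwise trivial. By Lemma~\ref{split}, there is a partition into two $(n/2)$-regular sets $A$ and $B$. Condition (A3) is inherited from the whole design.

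Let $\mathbb H_\eta$ be the law of $(Y_A,Z_B)$, where $Y_A$ and $Z_B$ are independent and come from their respective models. Let $T_1$ and $T_2$ be the two steps of $T$. Each step keeps the half from which its pilot is computed. So the chain rule, Proposition~\ref{pilot} and the inequality $\Phi_{n/2}\le2\Phi_n$ give
\[
\KL(T_1\PP_\eta\|\mathbb H_\eta)+\KL(T_2\mathbb H_\eta\|\GG_\eta)\lesssim L^5\{\Phi_n(f)+(p+1)^2/n\}.
\]
Kernels contract total variation, so
\[
\|T_2T_1\PP_\eta-\GG_\eta\|_{\TV}\le\|T_1\PP_\eta-\mathbb H_\eta\|_{\TV}+\|T_2\mathbb H_\eta-\GG_\eta\|_{\TV}.
\]
Pinsker's inequality gives the bound for $T$. For $T'=T_1'T_2'$, Proposition~\ref{pilot} bounds $\KL(\mathbb H_\eta\|T_2'\GG_\eta)$ and $\KL(\PP_\eta\|T_1'\mathbb H_\eta)$, and we conclude in the same way. \qed

\subsection{Proof of Theorem~\ref{th3}}

Let $m_l=n2^{-l}$, and let $\ell$ be the largest integer with $m_\ell\ge(p+1)L^2$. Assign each index independently to $B_l$ with probability $2^{-l}$, for $1\le l\le\ell$, and to $B_0$ otherwise. By Lemma~\ref{split} and Markov's inequality, there is an outcome for which each $B_l$, $l\ge1$, is $m_l$-regular and $\#(B_0\cup B_\ell)\lesssim L^2$. Here (A3) follows from $\|X_i\|^2\le Kp$, as $p$ is fixed. For $l<\ell$, the set $B_l$ is also $m_{l+1}$-regular, with the constant doubled.

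We apply the chain rule in the order $B_0\cup B_\ell,B_{\ell-1},\dots,B_1$. The first group costs $O(L^2)$ in each direction.

Consider $\widetilde T$. Given all earlier responses and outputs, the output on $B_l$ has law $T_{\hat\eta}\PP_\eta$, because $Y_{B_l}$ is independent of them. By convexity, conditioning on the earlier outputs alone can only decrease the expected relative entropy. Proposition~\ref{pilot} bounds the cost of $B_l$ by
\[
CL^5\{\Phi_{m_{l+1}}(f)+1\}\le CL^5\{\Psi_n(f)+1\}.
\]
For $\widetilde T'$, the $l$th term in the chain rule for $\KL(\PP_\eta\|\widetilde T'\GG_\eta)$ is $\E\,\KL(\PP_\eta\|T'_{\hat\eta}\GG_\eta)$ on $B_l$. The expectation is under $\PP_\eta$, so the same bound applies. There are $O(L)$ batches. \qed

\section{Lower bounds}

The function $b$ is analytic, and it is not quadratic since the family is not Gaussian. We can therefore fix $\theta$ in the interior of $I$ with $b'''(\theta)\ne0$.

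\subsection{One block}

A nonzero vector $a$ with nonnegative entries is called \emph{$\epsilon$-small} if $\|a\|\le\epsilon$ and $\|a\|_\infty\le\epsilon\|a\|$. Its \emph{amplitude} is $\alpha(a)=\sum a_i^3/\sum a_i^2$.

\begin{lemma}\label{block}
There are $\epsilon,c>0$ with the following property. Let $a$ be $\epsilon$-small, let $\sigma$ be a uniform random sign, and let $\eta_i=\theta+\sigma a_i$. There is a loss with values in $[0,1]$ for which the Bayes risks under $\PP_\eta$ and $\GG_\eta$ differ by at least $c\,\alpha(a)$. The sign of the difference can be prescribed.
\end{lemma}

\begin{proof}
Put $\omega^2=b''(\theta)\|a\|^2$ and $\kappa=b'''(\theta)\sum a_i^3/\omega^3$. Then $\omega+|\kappa|\lesssim\epsilon$ and $\omega|\kappa|\asymp\alpha(a)$. We take $\epsilon$ small enough that $\omega\le1$ and $\theta\pm\epsilon\in I$.

Let $G(x)=\log\cosh(x-x_0)$, with $x_0=\pm1$. Its convex conjugate $G^*$ has domain $[-1,1]$, where $|G^*|\le2$. For an action $z\in[-1,1]$, take the loss
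\[
\tfrac12-\tfrac16\{\sigma z-\omega G^*(z)\}\in[0,1].
\]
If $\bar\sigma$ is the posterior mean of $\sigma$, the Bayes risk is $\frac12-\frac\omega6\E\,G(\bar\sigma/\omega)$. Define
\[
G_\omega(x)=\cosh(\omega x)\,G\big(\omega^{-1}\tanh(\omega x)\big).
\]
Uniformly in $\omega\le1$, we have $|G_\omega^{(k)}(x)|\le C_ke^{2|x|}$. Also $G_\omega'''\to G'''$ pointwise as $\omega\to0$.

\emph{The exponential family.} Let $S=\sum\xi_i$, where $\xi_i=a_i(Y_i-b'(\theta))/\omega$. The likelihood ratio of $\theta\pm a$ against $\theta$ is $\exp\{\pm\omega S-\omega^2/2+O(|\kappa|\omega^3)\}$, with deterministic remainders. So the mixture has density $e^{-\omega^2/2+O(|\kappa|\omega^3)}\cosh(\omega S')$ and $\bar\sigma=\tanh(\omega S')$, where $S'=S+O(|\kappa|\omega^2)$. Consequently
\[
\E\,G(\bar\sigma/\omega)=e^{-\omega^2/2}\,\E_\theta G_\omega(S)+O(\epsilon|\kappa|).
\]

\emph{The Gaussian model.} Half the distance between the two mean vectors is $\omega'=\omega\{1+O(|\kappa|\omega)\}$. Take their midpoint as reference, and let $U$ be standard normal. The same computation gives
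\[
\E\,G(\bar\sigma/\omega)=e^{-\omega'^2/2}\,\E\,G_\omega(\omega'U/\omega)=e^{-\omega^2/2}\,\E\,G_\omega(U)+O(\epsilon|\kappa|).
\]

\emph{Comparison.} Under $\theta$, replace the $\xi_i$ one at a time by centred normal variables with the same variances. Let $S_i$ be the sum of the other terms when $\xi_i$ is replaced. Since $a_i/\omega\lesssim\epsilon$, all such sums satisfy $\E e^{2|S_i|}\lesssim1$. By Taylor's formula, the $i$th replacement lowers the expectation of $G_\omega$ by
\[
\tfrac16\,\E\xi_i^3\;\E\,G_\omega'''(S_i)+O(a_i^4/\omega^4).
\]
The same replacement argument for $G_\omega'''$, with one Taylor term fewer, gives $\E\,G_\omega'''(S_i)=\E\,G_\omega'''(U)+O(\epsilon)$. The numbers $\E\xi_i^3$ have one sign and sum to $\kappa$, and $\sum a_i^4/\omega^4\lesssim\epsilon|\kappa|$. Thus
\[
\E_\theta G_\omega(S)-\E\,G_\omega(U)=\tfrac\kappa6\{\E\,G'''(U)+o(1)\}\qquad\text{as }\epsilon\to0,
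\]
uniformly in $a$.

Finally, $\E\,G'''(U)=\varphi'(-x_0)$, where $\varphi(y)=\E\,\mathrm{sech}^2(U+y)$ is even. With $\phi$ the standard normal density,
\[
\varphi'(y)=\int_0^\infty(\mathrm{sech}^2)'(x)\{\phi(x-y)-\phi(x+y)\}\,dx<0\qquad\text{for }y>0 .
\]
So $\E\,G'''(U)$ is nonzero and has the sign of $x_0$. For small $\epsilon$, the Bayes risks differ by at least $c\,\omega|\kappa|$, in a direction determined by $x_0$.
\end{proof}

\subsection{Many blocks}

\begin{lemma}\label{many}
Let $a^{(1)},\dots,a^{(k)}\in\R^n$ be $\epsilon$-small, with disjoint supports and $\epsilon$ as in Lemma~\ref{block}. Put $\Sigma=\sum_l\alpha(a^{(l)})^2$. Let $\eta$ range over the vectors $\theta+\sum_l\sigma_la^{(l)}$, with $\sigma\in\{-1,1\}^k$. Every pair of transformations satisfies, in each direction separately,
\[
\max_\sigma\TV_\eta^2\ge c\min(1,\Sigma),\qquad\max_\sigma\KL_\eta\ge c\,\Sigma .
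\]
\end{lemma}

\begin{proof}
Give $\sigma$ the uniform prior. Call the two models the source and the target of the kernel under study. By Lemma~\ref{block}, we can choose the loss of block $l$ so that its Bayes risk is $r_l$ in the target and $r_l+\gamma_l$ in the source, with $\gamma_l\ge c\,\alpha(a^{(l)})$. Put $x^2=\sum\gamma_l^2\gtrsim\Sigma$.

Apply the Bayes rules of the target, either to genuine target data or to the output of the kernel. Let $E_l=1$ if an independent uniform variable falls below the loss in block $l$, and $E_l=0$ otherwise. Define
\[
W=x^{-1}\sum_l\gamma_l(E_l-r_l).
\]

With genuine data, the $E_l$ are independent Bernoulli variables with means $r_l$. With transformed data, condition on the source data and on the actions. The signs $\sigma_l$ are then independent, and so are the $E_l$. The conditional mean of $E_l$ is at least the minimal posterior risk of block $l$ in the source. These minimal risks are independent across blocks, with means $r_l+\gamma_l$. Hence $(E_l)$ stochastically dominates independent Bernoulli variables with means $r_l+\gamma_l$.

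\emph{Total variation.} Let $x'=\min(1,x)$. For $0\le y\le1$, let $\E_y$ refer to independent $E_l$ with means $r_l+y\gamma_lx'/x$. Then $\E_yW^2\le5/4$. Changing $E_l$ from $0$ to $1$ increases $W$ by $\gamma_l/x\le1$. Therefore
\[
\frac d{dy}\E_y\arctan W\ge\sum_l\frac{\gamma_lx'}x\,\frac{\gamma_l}x\;\E_y\frac1{1+(|W|+1)^2}\ge c\,x' .
\]
The mean of the bounded variable $\arctan W$ is thus larger by at least $cx'$ with transformed data than with genuine data. This proves the first bound.

\emph{Relative entropy.} We use $\KL(P\|P')\ge\E_P\Upsilon-\log\E_{P'}e^{\Upsilon}$ and Hoeffding's lemma. If the kernel is $T$, take $\Upsilon=4xW$. Transformed data give $\E W\ge x$, and genuine data give $\log\E e^{4xW}\le2x^2$. If the kernel is $T'$, take $\Upsilon=-4xW$. Genuine data give $\E W=0$, and transformed data give $\log\E e^{-4xW}\le-2x^2$, by domination. In both cases the relative entropy, averaged over $\sigma$, is at least $2x^2$.
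\end{proof}

\subsection{Proof of Theorem~\ref{th2}}

Choose a level $j\le J_n$ that contributes at least $\Phi_n(f)/(J_n+1)$ to (\ref{Phi}). For the cubes $Q$ of this level, put $\alpha_Q=c_0\min\{e_Q(f),(n|Q|)^{-1/2}\}$, with $c_0\le1$. Consider
\[
g_\sigma=\theta+\sum_Q\sigma_Q\alpha_Q\mathbf 1_Q .
\]
The function $g_\sigma$ is constant on cubes of level at least $j$. On a coarser cube $Q'$,
\[
e_{Q'}(g_\sigma)\le\max_{Q\subset Q'}\alpha_Q\le e_{Q'}(f).
\]
By (A1), $L^2/K\le\#Q\le Kn|Q|$. For $c_0$ small and $n$ large, each nonzero vector $\alpha_Q\mathbf 1_Q$ is thus $\epsilon$-small, with amplitude $\alpha_Q$. In particular $g_\sigma\in\mathcal N(f)$. Lemma~\ref{many} applies with $\Sigma\gtrsim\Phi_n(f)/L$. \qed

\section{Besov balls}

\subsection{Upper bounds}

Let $f\in\mathcal B^s_{\pi,\infty}(R)$ with $s'>0$. Let $E_Q$ be the error of best polynomial approximation of $f$ in $L^\pi(Q)$. Whitney's inequality gives $\|(E_Q)_{Q\text{ of level }l}\|_{\ell^\pi}\lesssim2^{-ls}$; see DeVore and Popov (1988).

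Telescope the best polynomials along nested cubes, and use the equivalence of norms on polynomials. For $Q$ of level $j$, this gives $e_Q(f)\lesssim\sum_{l\ge j}2^{ld/\pi}\max E_{Q'}$, where the maximum is over the subcubes $Q'$ of level $l$. By Minkowski's inequality,
\begin{equation}\label{besov}
\|(e_Q(f))_{Q\text{ of level }j}\|_{\ell^\pi}\lesssim2^{-js'} .
\end{equation}

Let $\Phi^{(j)}$ be the contribution of level $j$ to $\Phi_n(f)$. Define real numbers $j_1\le j_2$ by $2^{j_1(2s+d)}=2^{j_2(2s'+d)}=n$. Assume $s>d/2$.
\begin{itemize}
\item For $j\le j_1$, we have $\Phi^{(j)}\le2^{2jd}/n\le n^{-(2s-d)/(2s+d)}$.
\item If $\pi\ge2$, H\"older's inequality and (\ref{besov}) give $\Phi^{(j)}\lesssim2^{-j(2s-d)}$. This yields the same bound for $j\ge j_1$.
\item If $\pi<2$, then (\ref{besov}) gives
\[
\Phi^{(j)}\lesssim(2^{jd}/n)^{1-\pi/2}\,2^{-js'\pi}\qquad\text{and}\qquad\Phi^{(j)}\lesssim2^{-2js'}.
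\]
The first bound is monotone in $j$. It equals $n^{-(2s-d)/(2s+d)}$ at $j_1$ and $n^{-2s'/(2s'+d)}$ at $j_2$. The second is at most the latter value for $j\ge j_2$.
\end{itemize}
In all cases $\Phi_n(f)\lesssim Ln^{-\gamma}$. Since $\gamma<1$, Theorem~\ref{th1} gives the upper bound of Corollary~\ref{cor2}.

For $\pi=\infty$ and any $0<s<N$, (\ref{besov}) gives $\Psi_n(f)\lesssim\sum_{j\le J_n}2^{j(d-2s)}\lesssim Ln^{(1-2s/d)_+}$. Theorem~\ref{th3} then gives the upper bound in Corollary~\ref{cor3}(i). By the inequality of Talagrand (1996), $\widetilde Z$ and $Z$ can be coupled so that
\[
\E\|\widetilde Z-Z\|^2\le2\,\KL(\widetilde T\PP_\eta\|\GG_\eta).
\]
Corollary~\ref{cor3}(ii) follows from the Lipschitz property and Minkowski's inequality.

\subsection{Lower bounds}

Fix a smooth function $\chi$ with values in $[0,1]$, compactly supported in $(0,1)^d$ and equal to one on $[1/4,1/2]^d$. Let $\chi_Q$ be its rescaled copy on $Q$. Take $k$ cubes of a level $j\le J_n-2$, and consider
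\[
g_\sigma=\theta+\alpha\sum_Q\sigma_Q\chi_Q,\qquad0<\alpha\le c_0(2^{jd}/n)^{1/2}.
\]
The $N$th modulus of smoothness of $g_\sigma$ at step $u$ is $\lesssim\alpha(k2^{-jd})^{1/\pi}\min\{1,(2^ju)^N\}$. So $g_\sigma$ lies in the ball as soon as $\alpha k^{1/\pi}2^{js'}$ is below a small constant. By (A1), for $c_0$ small, each vector $(\alpha\chi_Q(t_i))$ is $\epsilon$-small and has amplitude of order $\alpha$. Lemma~\ref{many} applies with $\Sigma\asymp k\alpha^2$.

In the first three choices below, $\alpha=c_0(2^{jd}/n)^{1/2}$.
\begin{itemize}
\item Take $2^j\asymp n^{1/(2s+d)}$ and $k=2^{jd}$. Then $\Sigma\asymp n^{-(2s-d)/(2s+d)}$, which is bounded below if $s\le d/2$.
\item If $s'>0$, take $2^j\asymp n^{1/(2s'+d)}$ and $k=1$. Then $\Sigma\asymp n^{-2s'/(2s'+d)}$.
\item If $s'<0$, take $j=J_n-2$ and $k=\lfloor2^{-js'\pi}\rfloor$. Then $\Sigma\asymp k/L^2\to\infty$.
\item If $\pi=\infty$ and $s<d/2$, take $j=J_n-2$, $k=2^{jd}$ and $\alpha=c_02^{-js}$. Then $\Sigma\asymp(n/L^2)^{1-2s/d}$.
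\end{itemize}

There remains the case $s'=0$ on the equispaced grid. Take one cube with $M\le n|Q|<2^dM$, where $M$ is a large constant, and $\alpha=c_0M^{-1/2}$. On the grid, a fixed proportion of the points of $Q$ satisfy $\chi_Q=1$. The vector $(\alpha\chi_Q(t_i))$ is therefore $\epsilon$-small, with amplitude of order $\alpha$. The functions $\theta\pm\alpha\chi_Q$ lie in the ball, and $\Sigma$ is bounded below. This completes the proofs of Corollaries~\ref{cor2} and~\ref{cor3}. \qed

\end{document}
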